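# A Short Proof of Asymptotic Optimality for Anytime Batched Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A batched bandit algorithm sees its rewards only at the end of each batch. Jin et al. (2021) showed that, without knowing the horizon $T$, one can attain the asymptotically optimal regret for exponential families with $\mathcal O(\log\log T\cdot\operatorname{ilog}^{\alpha}T)$ prescheduled batches, where $\operatorname{ilog}^\alpha$ is the $\alpha$-fold logarithm. They also showed that $\mathcal O(\log\log T)$ batches are too few. We give a short, self-contained proof. Our algorithm runs KL-UCB on a few short batches and then spends one long batch on the arm that was chosen most often. A single inequality controls both kinds of batch, and the Chernoff bound is the only concentration result needed. The proof allows any nondecreasing unbounded function in place of $\operatorname{ilog}^{\alpha}$ and needs no bound on the variance.

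## 1 Introduction

In the multi-armed bandit (MAB) problem, an agent repeatedly chooses among several options and learns their values only by trying them. In applications such as clinical trials, many choices must be made before any of their outcomes is known. The batched model of Perchet et al. (2016) captures this constraint. If the length of the experiment is also unknown, the agent needs an *anytime* algorithm.

Formally, there are $K\ge2$ arms. Arm $k\in[K]$ yields i.i.d. rewards with mean $\mu_k$ from a known one-dimensional exponential family, and arm 1 is the unique best arm. A *static grid* $0=t_0<t_1<\cdots$ is fixed in advance. For $t_{j-1}<t\le t_j$, the arm $A_t$ pulled at time $t$ may depend only on the observations up to time $t_{j-1}$ and on internal randomization. Let $\Delta_i=\mu_1-\mu_i$, and let $T_i(T)$ count the pulls of arm $i$ up to time $T$. The regret is

$$R_T=\sum_{i=2}^K\Delta_i\,\mathbb E[T_i(T)].$$

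An algorithm is *asymptotically optimal* if it meets the lower bound of Lai & Robbins (1985) on every instance, that is,

$$\lim_{T\to\infty}\frac{R_T}{\log T}=C^*:=\sum_{i=2}^K\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1)},\tag{1}$$

where $\mathrm{kl}$ is the Kullback–Leibler divergence parametrized by the means.

The main theorem of Jin et al. (2021) is that (1) is attainable on a static grid with $\mathcal O(\log\log T\cdot\operatorname{ilog}^\alpha T)$ batches. Each epoch of their algorithm BABA has five steps. It selects a candidate from a pilot sample, estimates the candidate's mean, tests the other arms with estimated sample sizes, resamples if the test fails, and commits. The analysis splits the pulls into five parts and proves a lemma for each. This suggests a question:

*Can the theorem be obtained directly from the basic argument for upper confidence bounds?*

It can. The theorem allows an unbounded factor on top of $\log\log T$, and we spend part of that factor on a slowly growing number of short batches in each epoch. Sample sizes then need not be estimated, so there is no estimate to test and no failure to repair.

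**Contributions.**

- **(Upper Bound)** For any nondecreasing $w(T)\to\infty$, a two-step algorithm satisfies (1) with $\mathcal O(w(T)\log\log T)$ batches. Its regret analysis applies one inequality twice.
- **(Lower Bound)** We shorten the proof that $\mathcal O(\log\log T)$ batches are insufficient. The change of measure is the one used by Jin et al., and a Cesàro average replaces their auxiliary grid and counting argument.

## 2 Preliminaries

### 2.1 Previous Results

**MAB.** We use the KL-UCB index (Lai, 1987; Garivier & Cappé, 2011). The estimates in our Lemma 1 are of a standard kind; see Lattimore & Szepesvári (2020, Chapter 10) for the Bernoulli case. Bubeck et al. (2011) analyzed the rule that recommends the arm played most often by UCB, and our voting step is their rule applied within an epoch. Zhang & Ying (2023) also combine optimistic exploration with commitment.

**Batched MAB.** Playing a selected arm for a whole block goes back at least to Agrawal et al. (1988), and also appears in UCB2 (Auer et al., 2002). Perchet et al. (2016) and Gao et al. (2019) study the tradeoff between batches and regret for known $T$. Jin et al. (2020) attain the optimal asymptotic constant by exploring and committing twice, a design that BABA extends.

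**Anytime Algorithm.** Besson & Kaufmann (2018) quantify the losses caused by doubling tricks. Kalkanlı & Özgür (2021) obtain logarithmic regret with $\mathcal O(\log\log T)$ expected batches on a data-dependent grid. The recent policy of Ramdas (2026) covers very general reward classes. Like BABA, it uses a pilot sample, a comparison arm and pairwise tests, but it is fully sequential. The closest work to ours is Jin et al. (2021). We take from it the idea of epoch lengths $I_r$ with $\log I_{r+1}/\log I_r$ tending slowly to 1.

### 2.2 Exponential Families

Rewards have densities $\exp(x\theta-b(\theta))$ with respect to a fixed measure. As usual, the natural parameter space $\Theta$ is an open interval and $b''>0$ on it. The means form the open interval $J=b'(\Theta)$, and $\theta_\mu$ denotes the parameter with mean $\mu$. Since an empirical mean may fall outside $J$, we define, for all $x\in\mathbb R$ and $\mu\in J$,

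$$\mathrm{kl}(x,\mu)=\sup_{\theta\in\Theta}\{\theta x-b(\theta)\}-\theta_\mu x+b(\theta_\mu)\in[0,\infty].\tag{2}$$

For $x\in J$ this is the usual divergence, which is finite, continuous, and positive when $x\ne\mu$. Let $\mathrm{kl}_+(x,\mu)$ equal $\mathrm{kl}(x,\mu)$ if $x\le\mu$, and $0$ otherwise.

We regard each arm's reward sequence as drawn in advance, and write $\widehat\mu_{k,n}$ for the average of the first $n$ rewards of arm $k$. The following standard facts are verified in Appendix A.

**Proposition 1.** *If $x\le y\le z$ and $y,z\in J$, then*

$$\mathrm{kl}(x,z)\ge\mathrm{kl}(x,y)+\mathrm{kl}(y,z).\tag{3}$$

*For $n\ge1$, $x\ge\mu_k$ and $\gamma>0$,*

$$\mathbb P(\widehat\mu_{k,n}\ge x)\le e^{-n\,\mathrm{kl}(x,\mu_k)},\qquad \mathbb P\big(\mathrm{kl}_+(\widehat\mu_{k,n},\mu_k)\ge\gamma\big)\le e^{-n\gamma}.\tag{4}$$

### 2.3 Notations

Let $B(T)$ be the number of batches begun by time $T$. The function $\operatorname{ilog}^\alpha$ is the $\alpha$-th iterate of $x\mapsto\log\max\{x,1\}$. The KL-UCB index of arm $k$ after $n$ pulls, at level $L>0$, is

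$$U_{k,n}(L)=\sup\{y\in J: n\,\mathrm{kl}_+(\widehat\mu_{k,n},y)\le L\},$$

with $U_{k,0}(L)=+\infty$ and $\sup\emptyset=-\infty$. By (2) and (3), the function $\mathrm{kl}_+(x,\cdot)$ is either continuous and nondecreasing, or identically infinite. Hence, for $n\ge1$ and $v\in J$,

$$U_{k,n}(L)\ge v\iff n\,\mathrm{kl}_+(\widehat\mu_{k,n},v)\le L.\tag{5}$$

## 3 The Proposed Algorithm

### 3.1 Overview

Fix a nondecreasing unbounded function $w:[1,\infty)\to[1,\infty)$, and let $m(x)=\lfloor\min\{w(x),\log x\}^{1/3}\rfloor$ for $x\ge e$. Starting from $I_0=e$ and $L_0=1$, define

$$m_r=m(I_{r-1}),\qquad L_r=(1+1/m_r)L_{r-1},\qquad I_r=e^{L_r},\qquad \ell_r=\lceil L_r/m_r\rceil .$$

Epoch $r$ consists of $m_r^2$ *short* batches of length $\ell_r$ and one *long* batch of length $\lceil I_r\rceil$. This grid is static and depends only on $w$.

> **Algorithm 1: Vote-UCB**
>
> For $r=1,2,\dots$, with ties broken arbitrarily:
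>
> **Step I.** Repeat $m_r^2$ times: choose an arm $k$ maximizing $U_{k,n_k}(L_r)$, where $n_k$ is its total number of pulls so far, and pull it $\ell_r$ times in one batch.
>
> **Step II.** Let $c_r$ be the arm chosen most often in Step I of this epoch. Pull it $\lceil I_r\rceil$ times in one batch.

Since $1\le m_r\le L_{r-1}$, we have $L_r\ge L_{r-1}+1$. Therefore, as $r\to\infty$,

$$m_r\to\infty,\qquad \ell_r=o(L_r),\qquad\text{and epoch $r$ has length }\mathcal O(I_r).\tag{6}$$

### 3.2 Detailed Design

**Purpose of Step I.** KL-UCB stops choosing a suboptimal arm $i$ once that arm has about $L_r/\mathrm{kl}(\mu_i,\mu_1)$ pulls. One short batch is much shorter than $L_r$, so the overshoot caused by batching is negligible.

**Purpose of Step II.** The short batches together are much longer than $L_r$. An arm with only $\mathcal O(L_r)$ pulls therefore cannot win the vote. The bound that limits exploration thus also makes the long batch safe.

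## 4 Main Results

### 4.1 Upper Bound

**Theorem 2** (Batch Complexity)**.** *For $T\ge3$, Algorithm 1 satisfies $B(T)\le 2w(T)(1+\log_2\log T)$.*

**Theorem 3** (Regret)**.** *On every instance, Algorithm 1 satisfies*

$$\lim_{T\to\infty}\frac{R_T}{\log T}=\sum_{i=2}^K\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1)}.$$

**Comparison with Previous Work.** The choice $w=1+\operatorname{ilog}^\alpha$ gives the guarantee of Jin et al. (2021, Theorems 2 and 3) for every constant $\alpha$. As in their result, the grid is static, and the batch bound is deterministic and independent of $K$. Our proof does without their pilot estimates, estimated sample sizes, test, fallback step, shrinking tolerances, maximal inequality and variance bound. For readers interested in BABA itself, Appendix C derives the same guarantee for that algorithm on its original grid. No other proof depends on that appendix.

### 4.2 Lower Bound

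**Theorem 4.** *Every asymptotically optimal algorithm on a static grid satisfies $B(T)/\log\log T\to\infty$.*

In particular, $c\log\log T$ batches are insufficient for every constant $c$, which is Theorem 4 of Jin et al. (2021). So the requirement $w\to\infty$ cannot be dropped.

## 5 Theoretical Analysis

This section treats the upper bound. Appendix B contains the lower bound.

### 5.1 Analysis of Batch Complexity

*Proof of Theorem 2.* Let $r^o$ be the epoch containing time $T$. Then $I_{r^o-1}\le T$, because either the previous long batch has ended or $r^o=1$. Hence $m_r\le m(T)$ for all $r\le r^o$. Since $1+1/m\ge2^{1/m}$ for $m\ge1$,

$$\log T\ge L_{r^o-1}\ge2^{(r^o-1)/m(T)},\qquad\text{so}\qquad r^o\le1+m(T)\log_2\log T.$$

Each of these epochs has at most $2m(T)^2$ batches, and $m(T)^3\le w(T)$. $\square$

Since $m(T)\le(\log T)^{1/3}$ and $m_{r^o}\to\infty$, the same inequalities give

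$$r^o=o(\log T),\qquad L_{r^o}\le(1+o(1))\log T.\tag{7}$$

### 5.2 Analysis of Regret

Fix an arm $i\ge2$ and numbers $\mu_i<u<v<\mu_1$, and put $d=\mathrm{kl}(u,v)$. Implicit constants may depend on the instance, $w$, $u$ and $v$. Let

$$\tau=\sup\{n\ge1:\widehat\mu_{i,n}>u\},$$

with $\tau=0$ if the set is empty. We use the following estimates, which do not involve the algorithm and are proved after the theorem.

**Lemma 1.** *For all $L,s>0$:*

1. *$\mathbb P(\exists n:U_{1,n}(L)<v)=\mathcal O(e^{-L})$.*
2. *$\mathbb P(\tau\ge s)=\mathcal O(e^{-s\,\mathrm{kl}(u,\mu_i)})$. In particular, $\mathbb E[\tau]<\infty$.*
3. *If $U_{i,n}(L)\ge v$, then $n\le\tau+L/d$.*

*Proof of Theorem 3.* Call epoch $r$ *optimistic* if $U_{1,n}(L_r)\ge v$ for all $n$. In an optimistic epoch, arm $i$ receives a short batch only when its own index is at least $v$. If such a batch ends at time $t$, part 3 of Lemma 1 gives

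$$T_i(t)\le\tau+L_r/d+\ell_r.\tag{8}$$

Call the epoch *good* if it is optimistic and $c_r\ne i$, and *bad* otherwise.

**Good epochs.** In a good epoch, arm $i$ is pulled only in short batches. Apply (8) to the last batch that it receives in a good epoch $r\le r^o$, if there is one. This shows that its pulls in all these epochs together number at most

$$\tau+L_{r^o}/d+\max_{r\le r^o}\ell_r.$$

**Bad epochs.** Suppose that epoch $r$ is optimistic and $c_r=i$. Then arm $i$ received at least $m_r^2/K$ of the epoch's short batches, hence at least $m_rL_r/K$ pulls. Applying (8) to the last of these batches gives

$$\tau\ge(m_r/K-1/d)L_r-\ell_r.$$

By (6), the right side exceeds $L_r/\mathrm{kl}(u,\mu_i)$ for all large $r$. Parts 1 and 2 of Lemma 1 therefore give

$$\mathbb P(\text{epoch $r$ is bad})=\mathcal O(e^{-L_r})=\mathcal O(1/I_r).$$

Epoch $r$ has length $\mathcal O(I_r)$, so the bad epochs $r\le r^o$ have expected total length $\mathcal O(r^o)$.

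Adding the two contributions and using (6) and (7), we obtain

$$\mathbb E[T_i(T)]\le\mathbb E[\tau]+\frac{L_{r^o}}d+\max_{r\le r^o}\ell_r+\mathcal O(r^o)\le(1+o(1))\frac{\log T}{\mathrm{kl}(u,v)}.$$

Divide by $\log T$ and let $T\to\infty$. Then let $u\downarrow\mu_i$ and $v\uparrow\mu_1$, and sum over $i$ with weights $\Delta_i$. This gives $\limsup_T R_T/\log T\le C^*$ on every instance. The matching lower limit is the Lai–Robbins bound, which also follows from Lemma 2 in Appendix B. $\square$

*Proof of Lemma 1.*

1. If $U_{1,n}(L)<v$, then $n\ge1$, and (5) gives $\widehat\mu_{1,n}\le v$ and $\mathrm{kl}(\widehat\mu_{1,n},v)>L/n$. By (3), $\mathrm{kl}_+(\widehat\mu_{1,n},\mu_1)\ge L/n+\mathrm{kl}(v,\mu_1)$. By (4), this has probability at most $e^{-L}e^{-n\,\mathrm{kl}(v,\mu_1)}$. Sum over $n$.
2. By (4) and a union bound, $\mathbb P(\tau\ge s)\le\sum_{n\ge s}e^{-n\,\mathrm{kl}(u,\mu_i)}$.
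3. If $n>\tau$, then $\widehat\mu_{i,n}\le u$, so (5) and (3) give $L\ge n\,\mathrm{kl}(\widehat\mu_{i,n},v)\ge nd$. $\square$

## 6 Conclusion

KL-UCB on short batches, followed by a vote, is asymptotically optimal with $\mathcal O(w(T)\log\log T)$ batches for arbitrarily slowly growing $w$. This recovers the theorem of Jin et al. (2021) from elementary estimates. Like theirs, the guarantee is asymptotic. Our bound on the vote takes effect only once $m_r$ exceeds an instance-dependent constant, and we make no claim about performance at moderate horizons.

## A Inequalities for the Divergence

*Proof of Proposition 1.* Substituting in (2) gives

$$\mathrm{kl}(x,z)=\mathrm{kl}(x,y)+\mathrm{kl}(y,z)+(\theta_z-\theta_y)(y-x).$$

The last term is nonnegative, which proves (3).

A reward of arm $k$ has log-moment generating function $\lambda\mapsto b(\theta_{\mu_k}+\lambda)-b(\theta_{\mu_k})$, whose convex conjugate is $\mathrm{kl}(\cdot,\mu_k)$. By the Chernoff bound, $e^{-n\,\mathrm{kl}(x,\mu_k)}$ bounds $\mathbb P(\widehat\mu_{k,n}\ge x)$ when $x\ge\mu_k$, and bounds $\mathbb P(\widehat\mu_{k,n}\le x)$ when $x\le\mu_k$.

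Now let $S=\{x:\mathrm{kl}_+(x,\mu_k)\ge\gamma\}$. For each $x\in S$, we have $\mathbb P(\widehat\mu_{k,n}\le x)\le e^{-n\gamma}$. The half-lines $(-\infty,x]$ with $x\in S$ are nested and cover $S$. Hence $\mathbb P(\widehat\mu_{k,n}\in S)\le e^{-n\gamma}$. $\square$

## B Proof of the Lower Bound

We use two textbook facts (Lattimore & Szepesvári, 2020, Lemma 15.1 and Theorem 14.2).

- If only the mean of arm $i$ is changed, from $\mu_i$ to $\lambda$, then the divergence between the laws of the history up to time $s$ is $\mathbb E[T_i(s)]\,\mathrm{kl}(\mu_i,\lambda)$. The expectation is under the original instance.
- For probability measures $P,Q$ and any event $E$, we have $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$.

**Lemma 2.** *Suppose that an algorithm on a static grid has regret $\mathcal O(\log T)$ on every instance. Let $s=s(T)$ be the last grid point strictly before $T$. Then $R_T\ge R_{s}\ge(C^*-o(1))\log T$.*

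*Proof.* Fix $i\ge2$ and $\lambda\in J$ with $\lambda>\mu_1$. Let $\mathbb P'$ refer to the instance in which $\mu_i$ is replaced by $\lambda$, and put $E=\{T_i(T)>T/2\}$. The regret assumption and Markov's inequality give $\mathbb P(E)+\mathbb P'(E^c)=\mathcal O((\log T)/T)$.

Given the history up to time $s$, the actions up to time $T$ have the same conditional law in both instances. Appending them to the history therefore adds no divergence. The two facts above now yield

$$\mathbb E[T_i(s)]\,\mathrm{kl}(\mu_i,\lambda)\ge\log T-\log\log T-\mathcal O(1).$$

Divide by $\log T$, let $T\to\infty$ and then $\lambda\downarrow\mu_1$, and sum over $i$ with weights $\Delta_i$. $\square$

*Proof of Theorem 4.* Lemma 2 forces $s(T)\to\infty$, so the grid is infinite. Taking $T=t_{j+1}$ and using (1) gives

$$(C^*+o(1))\log t_j=R_{t_j}\ge(C^*-o(1))\log t_{j+1}.$$

Thus $\log\log t_{j+1}-\log\log t_j\to0$. Averaging these increments gives $\log\log t_j=o(j)$. Since $T\le t_{B(T)}$, we conclude that $\log\log T=o(B(T))$. $\square$

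## C The Original Algorithm

Here we prove the guarantees of Jin et al. (2021) for BABA itself. The argument condenses theirs, using Proposition 1 and part 1 of Lemma 1.

In this appendix, $\alpha\ge3$, and epoch $r$ ends at time $I_r$, where

$$I_{r+1}=\max\big\{\lceil I_r^{1+1/(1+\operatorname{ilog}^\alpha I_r)}\rceil,\,2I_r\big\}$$

and $I_1$ is large enough for the batches below to fit. Within epoch $r$, write $L=\log I_r$, $g=\lceil L/\log L\rceil$, $\epsilon=1/\log L$ and $\beta=L+2\log L$. As in the original, $L^2$ is treated as an integer. To *raise an arm to $n$* means to pull it until its total count is at least $n$. The five batches are as follows.

1. Raise every arm to $g$. Let $a$ maximize $\widehat\mu_{k,g}$.
2. Pull $a$ another $L^2$ times. Let $y$ be its average reward.
3. Raise each $k\ne a$ to $\min\{\delta_k,L^2\}$, where $\delta_k=\beta/\mathrm{kl}(\widehat\mu_{k,g}+\epsilon,y-\epsilon)$, with any value if this is undefined. Let $s_k$ be the smaller of its count and $L^2$. The test *passes* if $s_k\,\mathrm{kl}_+(\widehat\mu_{k,s_k},y)\ge\beta$ for all $k\ne a$.
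4. If the test passes, set $c_r=a$ and pull it $KL^2$ times. Otherwise pull every arm $L^2$ times, and let $c_r$ have the largest average reward.
5. Pull $c_r$ until time $I_r$.

Batches 1 and 3 are padded to lengths $Kg$ and $KL^2$ with pulls of $c_{r-1}$.

**Proposition 5.** *BABA uses $\mathcal O(\log\log T\cdot\operatorname{ilog}^\alpha T)$ batches and satisfies (1).*

*Proof.* While $I_r\le T$, each epoch increases $\log\log I_r$ by at least $1/(2+\operatorname{ilog}^\alpha T)$. This proves the batch bound. Together with $\log I_{r+1}/\log I_r\to1$, it also gives (7) with $L_r=\log I_r$.

Let $D(n,\eta)$ be the event that $|\widehat\mu_{k,n'}-\mu_k|>\eta$ for some $k$ and some $n'\ge n$. The function $\mathrm{kl}(\cdot,\mu_k)$ has positive second derivative at its minimum $\mu_k$. Summing Chernoff bounds therefore gives $\mathbb P(D(n,\eta))=\mathcal O(\eta^{-2}e^{-cn\eta^2})$ for some $c>0$ and all small $\eta$.

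**Commitment.** Fix a small $\eta<\frac12\min_{k\ge2}\Delta_k$, and put $v=\mu_1-\eta$. Outside $D(L^2,\eta)$, we can have $c_r\ne1$ only if the test passes with $a\ne1$. In that case $y<v$ and $s_1\mathrm{kl}_+(\widehat\mu_{1,s_1},v)\ge\beta>L$, so $U_{1,s_1}(L)<v$. Lemma 1 gives $\mathbb P(c_r\ne1)=\mathcal O(1/I_r)$. The pulls assigned to $c_r$, including the next epoch's padding, number $\mathcal O(I_r)$. They contribute $\mathcal O(1)$ suboptimal pulls in expectation.

**Exploration.** The other pulls of epoch $r$ number $\mathcal O(L^2)$, and $\mathbb P(D(g,\epsilon/2))=\mathcal O(L^{-2})$. This event therefore also contributes $\mathcal O(1)$ in expectation. Outside it, for all sufficiently large $r$, we have $a=1$ and, for every $k\ge2$,

$$\delta_k=\frac{(1+o(1))L}{\mathrm{kl}(\mu_k,\mu_1)}<L^2,\qquad \widehat\mu_{k,s_k}\le\widehat\mu_{k,g}+\epsilon<y-\epsilon,$$

uniformly over such outcomes. Hence $s_k\ge\delta_k$, and the test passes by (3). In such an epoch, exploration only raises arm $i$ to $\max\{g,\delta_i\}$.

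Adding the contributions gives

$$\mathbb E[T_i(T)]\le\frac{(1+o(1))\log I_{r^o}}{\mathrm{kl}(\mu_i,\mu_1)}+\mathcal O(r^o).$$

Now (7) and Lemma 2 yield (1). $\square$
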